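# The Price of Ensembles over Multiple Synthetic Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative ensemble averages predictors trained on $m$ synthetic datasets. Existing theory compares such an ensemble with its own limit as $m\to\infty$. We compare it with the best predictor on the real data, and find a sharp bound that does not depend on the model, the dimension or the sample size. With synthetic datasets as large as the real one, an ensemble can match the excess mean-squared error of any real-data predictor up to a factor of $1+2/m$ for $m\le4$, and $1+1/(2\sqrt m-2)$ for $m\ge4$. Posterior predictive sampling attains these factors. Among all generators that sample from the model, they are exactly optimal when $m\le4$ or $m$ is a square, and within 1% of optimal for every $m$. The classical large-sample factor $1+2/m$ is therefore a universal guarantee for up to four datasets, and for no larger number. Smaller synthetic datasets admit no finite factor. We also show that running an unmodified predictor on posterior predictive datasets multiplies its Bayes risk by at most $4/3$ as $m\to\infty$, which is again sharp.

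## 1 INTRODUCTION

A data holder who cannot publish a dataset can fit a generative model to it several times and publish one sample from each fit. An analyst then trains a predictor on each sample and averages the predictions. These *generative ensembles* were proposed by van Breugel et al. (2023), who motivated them by viewing the synthetic datasets as draws from a posterior predictive distribution.

Räisä and Honkela (2025) decomposed the mean-squared error (MSE) of a generative ensemble as
$$\mathrm{MSE}_m=\mathrm{MSE}_\infty+\frac{\mathrm{MV}+\mathrm{SDV}}{m},\tag{1}$$
where MV is the model variance and SDV is the synthetic data variance. So $m$ datasets deliver a $1-1/m$ fraction of the improvement available to a given generator and predictor. This does not tell us how $\mathrm{MSE}_m$ compares with what the analyst could have achieved on the real data. We ask: *how much accuracy must be lost when the real data is replaced by $m$ synthetic datasets?*

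There is a classical answer for unbiased, asymptotically normal estimators under diffuse priors. With $n$ real records and $m$ posterior predictive datasets of size $k$, the variance is multiplied by
$$1+\frac{1+n/k}{m}\tag{2}$$
(Raghunathan et al., 2003; Raab et al., 2016). Those assumptions exclude most of machine learning, where predictors are regularised and the data determines many directions of the model only weakly. We answer the question without them.

**Contributions.**

1. We find the exact worst-case factor for posterior predictive generators, for all $m$ and all $k\ge n$, in Theorem 2.1. It equals (2) up to a threshold in $m$. Beyond the threshold, it approaches 1 only at rate $m^{-1/2}$.
2. We remove the Bayesian assumption in Theorem 2.2. Any real-data predictor can be matched up to the same factor at every parameter value simultaneously.
3. We prove lower bounds against all generators in Theorems 2.3 and 2.5. For $k=n$, posterior sampling is optimal to within 1%, and exactly optimal for infinitely many $m$. Dependence between the generators cannot improve the leading term. For $k<n$, the factor is infinite.
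4. We find the sharp factor for analysts who do not adapt their predictor to synthetic data in Theorem 2.6. It falls from $3$ at $m=1$ to $4/3$ as $m\to\infty$.

### 1.1 Related Work

Releasing multiple synthetic datasets goes back to Rubin (1993). Besides the large-sample formula (2), exact results are known for particular models, such as normal linear regression (Klein and Sinha, 2015). Awan and Cai (2020) show that sampling from a fitted regular model doubles the asymptotic variance, and avoid this loss by generating dependent records. Räisä et al. (2023) prove that mixing posteriors over synthetic datasets recovers the real-data posterior as $m$ and $k$ grow, under Bernstein–von Mises conditions. Menicucci et al. (2026) give convergence rates for Pitman–Yor synthetic data. We are not aware of an earlier sharp finite-sample comparison that holds across models, or of a matching lower bound over generators.

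We use several known ideas. One posterior sample has twice the error of the posterior mean (e.g. Blau and Michaeli, 2018). The operator $K$ below is the transition operator of the two-component Gibbs sampler (Liu et al., 1994), and our predictor applies a Tikhonov-type filter to it. The fixed-point step in Theorem 2.2 is the standard argument for market equilibria (Gale, 1955). Trace norms of channels appear in the lower bounds of Acharya et al. (2020). Barber and Samworth (2026) use operator norms to study a different property of ensembles, their stability.

## 2 COMPARING GENERATIVE ENSEMBLES WITH REAL DATA

Section 2.1 fixes the setting. Sections 2.2 and 2.3 give upper bounds, and Section 2.4 gives lower bounds. Sections 2.5 and 2.6 cover unmodified predictors and differential privacy (DP). Appendix A contains the proofs of the theorems.

### 2.1 Problem Setting

A *model* is a family $(P_\theta)_{\theta\in\Theta}$ of distributions of one record, on standard Borel spaces. The *target* $f_\theta$ takes values in a separable real Hilbert space. In supervised learning, $f_\theta(x)=\mathbb E_\theta[y\mid x]$, either at a fixed $x$ or as an element of $L^2$ of a fixed test distribution. One-hot labels give the Brier score.

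The real data is $D_r\sim P_{\theta_*}^n$. A *generator* sees $s=D_r$ and draws $\theta_1,\dots,\theta_m\in\Theta$ i.i.d. from a distribution that depends on $s$. The synthetic datasets $D_s^i\sim P_{\theta_i}^k$ are then drawn independently. The requirement to sample from the model rules out simply copying the real data. A downstream predictor $g$ gives the ensemble and its error
$$\hat g=\frac1m\sum_{i=1}^m g(D_s^i),\qquad \mathrm{Err}_{\theta_*}(\hat g)=\mathbb E\|\hat g-f_{\theta_*}\|^2 .$$
This error is the MSE minus the irreducible noise. We define $\mathrm{Err}_{\theta_*}(g_0)$ in the same way for a real-data predictor $g_0(s)$. Predictors are deterministic, since averaging out internal randomness can only reduce the error.

Given a prior $\pi$ with $\mathbb E_\pi\|f_\theta\|^2<\infty$, we write $\mathrm{Err}$ for the average over $\theta_*\sim\pi$. The best real-data error is then
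$$R=\mathbb E\big\|f_{\theta_*}-\mathbb E[f_{\theta_*}\mid s]\big\|^2 .$$
The *posterior generator* draws each $\theta_i$ from the posterior of $\theta_*$ given $s$.

For $r=k/n\ge1$, define
$$\Gamma(m,r)=\begin{cases}1+\dfrac{1+1/r}{m}, & m\le (r+1)^2/r,\\[2mm] 1+\dfrac{1}{2\sqrt{mr}-r-1}, & m\ge (r+1)^2/r.\end{cases}\tag{3}$$

### 2.2 Posterior Predictive Generators

**Theorem 2.1.** *Let $k\ge n$, and use the posterior generator.*

*(a) For every model, prior and target, some downstream predictor satisfies*
$$\mathrm{Err}(\hat g)\le\Gamma(m,r)\,R .$$

*(b) For every $C<\Gamma(m,r)$, there is a one-dimensional Gaussian model with a Gaussian prior in which every function of $D_s^1,\dots,D_s^m$ has error greater than $CR$.*

The generator does not depend on the target, so one release serves all analysts. By (b), pooling the synthetic datasets or combining them nonlinearly does not improve the worst case.

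To see where the square root comes from, let $k=n$, and consider a direction in which the real data explains a small fraction $\lambda$ of the prior variance. Real and synthetic data have correlation $\lambda$ in this direction, so recovering it takes about $\lambda^{-2}$ synthetic datasets. Ignoring it raises the error by a fraction of about $\lambda$. The worst case is therefore $\lambda\approx m^{-1/2}$. The classical formula (2) describes the opposite extreme, $\lambda\to1$.

**Practical Considerations.**

1. Formula (2) is a valid guarantee for all models exactly when $m\le(n+k)^2/(nk)$. With $k=n$, staying within 10%, 5% and 1% of the real-data error takes 36, 121 and 2601 datasets. Formula (2) suggests 20, 40 and 200.
2. For a fixed total number $mk$ of synthetic records, the best guarantee comes from $k=n$, by (8) below. With $100n$ records, one dataset gives a factor of 2.01, ten give 1.11, and a hundred give 1.056.
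3. Theorem 2.3 shows that going below $k=n$ forfeits any guarantee. Together with the previous point, this gives a minimax justification for the default choice $k=n$, which Räisä and Honkela (2025) recommend from their experiments.

### 2.3 Removing the Prior

Theorem 2.1 averages over a prior that is assumed to be correct. A suitably chosen prior turns this into a guarantee at every parameter value.

Call a model and target *totally bounded* if $\Theta$ is totally bounded in the pseudometric $\mathrm{TV}(P_\theta,P_{\theta'})+\|f_\theta-f_{\theta'}\|$. Examples include finite models and regression over a Hölder ball on $[0,1]^d$ with a fixed design distribution and Gaussian noise.

**Theorem 2.2.** *Let the model and target be totally bounded, and let $k\ge n$. For every real-data predictor $g_0$ and every $\varepsilon>0$, there are a generator and a downstream predictor with*
$$\mathrm{Err}_\theta(\hat g)\le\Gamma(m,r)\,\mathrm{Err}_\theta(g_0)+\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{4}$$
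*If $\Theta$ is finite, the generator can be taken to be the posterior generator of some prior.*

Because (4) holds pointwise, the ensemble inherits both the minimax and the adaptive risk bounds of $g_0$, up to a factor of at most 3 and an arbitrarily small additive term.

### 2.4 Lower Bounds for All Generators

Posterior sampling is not the best generator in every model. In regular models, plugging in an efficient estimate improves $1+2/m$ to $1+1/m$ (Raab et al., 2016). A generator could also use $\theta_i$ as a codeword for the predictor to decode. The next result covers all such strategies.

Define the *price* $\Gamma^*(m,n,k)$ as the infimum of the constants that can replace $\Gamma(m,r)$ in (4) for all finite models, targets, $g_0$ and $\varepsilon$. The generator and predictor may depend on all of these. Theorem 2.2 gives $\Gamma^*\le\Gamma$ for $k\ge n$.

**Theorem 2.3.** *For all $m,n\ge1$:*

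*(a) If $k<n$, then $\Gamma^*=\infty$.*

*(b) If $k>n$, then $\Gamma^*\ge1+1/m$.*

*(c) If $k=n$, then*
$$\Gamma^*\ge1+\frac{1}{\min_{\ell\in\{2,3,\dots\}}(\ell+m/\ell)-2}.\tag{5}$$

The bound in (b) is the limit of $\Gamma(m,r)$ as $r\to\infty$. In particular, no single synthetic dataset, however large, has a price below 2.

**Corollary 2.4.** *If $m\le4$ or $m$ is a square, then $\Gamma^*(m,n,n)=\Gamma(m,1)$. For every $m$,*
$$0.99\,\Gamma(m,1)\le\Gamma^*(m,n,n)\le\Gamma(m,1).$$
*Moreover, $\Gamma^*(m,n,n)>1+2/m$ for $m\ge7$.*

*Proof.* $\Gamma(m,1)$ is the right side of (5) with the minimum taken over real $\ell\ge2$. The minimiser $\max(2,\sqrt m)$ is an integer in the stated cases. For $m=5$ the two bounds are $1.4$ and $1.4045\ldots$, and for $m=6$ they are $4/3$ and $1.3449\ldots$. For $m\ge7$, the integer $\ell\ge3$ nearest to $\sqrt m$ satisfies
$$\ell+m/\ell-2\sqrt m=(\ell-\sqrt m)^2/\ell\le1/12 .$$
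The bounds then differ by at most $1/(12(2\sqrt7-2)^2)<0.01$. The last claim follows by taking $\ell=3$. ∎

So for $k=n$, the classical factor fails for the posterior generator from $m=5$ on, and for every generator from $m=7$ on.

Räisä and Honkela (2025) point out that ensembles which encourage diversity between the generators fall outside (1). Diversity does not change the leading term $1/(2\sqrt m)$.

**Theorem 2.5.** *Let $k=n$, and allow $\theta_1,\dots,\theta_m$ to have any joint distribution given $D_r$. The price is still at least*
$$1+\frac{1-O(m^{-1/4})}{2\sqrt m},$$
*with an absolute implied constant.*

### 2.5 Unmodified Downstream Predictors

The predictor in Theorem 2.1 is tuned to $m$. An analyst is more likely to run the algorithm they would have run on real data. This also has a bounded cost, whatever the algorithm is. Let $C_1=3$, $C_2=2$ and
$$C_m=1+\frac{m}{m-3+2\sqrt{m^2-2m+2}}\quad(m\ge3),\qquad\text{so that } C_m\to\tfrac43 .$$

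**Theorem 2.6.** *Use the posterior generator, with any model, prior and target.*

*(a) If $k=n$, every square-integrable predictor $g$ satisfies $\mathrm{Err}(\hat g)\le C_m\,\mathrm{Err}(g(D_r))$.*

*(b) If $k\ge n$ and $g$ is the posterior mean of the target given $k$ records, then*
$$\lim_{m\to\infty}\mathrm{Err}(\hat g)\le\Big(1+\frac{n}{4k}\Big)R .$$

*Neither constant can be improved.*

Part (a) applies equally to neural networks, decision trees and nearest neighbours. Part (b) is a finite-sample counterpart, for posterior means, of the consistency theorem of Räisä et al. (2023), and needs no regularity conditions.

### 2.6 Differentially Private Generators

Theorems 2.1(a), 2.2 and 2.6(b) also hold when $s$ is the output of a known randomised mechanism applied to $D_r$, and we prove them in this generality. The benchmarks $R$ and $g_0$ then refer to prediction from $s$.

The generator only post-processes $s$, so the $m$ datasets jointly keep any DP guarantee that $s$ has. In particular, $s$ can be the output of an arbitrary DP learning algorithm. By Theorem 2.2, that algorithm can be replaced by a release of synthetic datasets with the same privacy parameters, at a factor $\Gamma(m,r)$ in error.

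## 3 EXAMPLES

Table 1 lists the factors for $k=n$. Tuning the predictor does little for the guarantee at small $m$, but is needed for it to approach 1.

| $m$ | 1 | 2 | 4 | 9 | 25 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Large-sample formula (2) | 3 | 2 | 1.5 | 1.222 | 1.08 | 1.02 | 1 |
| Exact price $\Gamma^*$ | 3 | 2 | 1.5 | 1.25 | 1.125 | 1.056 | 1 |
| Unmodified predictor, $C_m$ | 3 | 2 | 1.546 | 1.407 | 1.357 | 1.339 | 1.333 |

*Table 1: Error of the ensemble relative to real data.*

Convergence slower than $1/m$ also occurs in a fixed, standard model. Consider Gaussian process regression in sequence form. The coefficients $\theta_j\sim\mathcal N(0,j^{-a})$ are independent, with $a>1$. A record is $\theta$ plus standard Gaussian noise in each coordinate, and the target is $\theta\in\ell^2$.

Use the posterior generator with $k=n$, and put $\lambda_j=n/(n+j^a)$. The coordinates are independent, so by the proof of Theorem 2.1(b), the smallest error of any analyst is
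$$R+\sum_{j\ge1}j^{-a}\,\frac{\lambda_j(1-\lambda_j^2)}{m\lambda_j^2+1-\lambda_j^2}.$$
For fixed $n$ and $a$, the $j$th term has order $\min(1/m,j^{-2a})$. The gap to the real data is therefore $\Theta(m^{-1+1/(2a)})$. For the eigenvalue decay of Brownian motion, $a=2$, this is $m^{-3/4}$.

This is consistent with (1), which keeps the predictor fixed. Together, the two results show that in this model no fixed predictor reaches the real-data error, even as $m\to\infty$.

## 4 DISCUSSION

**Limitations.** Our results concern squared error and well-specified models, and the records of each synthetic dataset are i.i.d. given $\theta_i$. We make no claim that the tuned predictor or the prior in Theorem 2.2 can be computed efficiently. The factor $\Gamma$ is exact for the posterior generator. Over all generators, a gap of at most 1% remains for $k=n$ and non-square $m\ge5$, and a larger gap remains for finite $k>n$. Theorems 2.3 and 2.5 apply to averages of a common predictor. We do not know the price when both the generator and the way of combining the datasets are unrestricted.

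**Conclusion.** The accuracy lost by a well-designed generative ensemble is bounded by a constant that depends only on the number and relative size of the synthetic datasets. The worst case follows the classical formula for a few datasets and a square-root law for many. Approaching the real-data error can require a predictor that changes with $m$. Keeping the real-data predictor costs at most a factor of $4/3$ in the limit.

## A MISSING PROOFS

### A.1 Preliminaries

Fix a prior. Norms and inner products of functions are taken in $L^2$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Define
$$(Au)(s)=\mathbb E[u(\theta_*)\mid s],\qquad (A^*h)(\theta)=\mathbb E[h(s)\mid\theta_*=\theta],\qquad K=A^*A .$$
The operators $A$ and $A^*$ are adjoint contractions. Hence $0\le K\le I$ and $R=\langle f,(I-K)f\rangle$.

Under the posterior generator, each $\theta_i$ has marginal law $\pi$. Let $u(\theta)=\mathbb E[g(D_s^i)\mid\theta_i=\theta]$. Given $s$, the $m$ predictions are i.i.d. with mean $Au$, and they are independent of $\theta_*$. The law of total variance gives (1) in the form
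$$\mathrm{Err}(\hat g)=R+\|A(f-u)\|^2+\frac1m\Big(\underbrace{\mathbb E\operatorname{Var}[g(D_s^1)\mid\theta_1]}_{\mathrm{MV}}+\underbrace{\langle u,(I-K)u\rangle}_{\mathrm{SDV}}\Big).\tag{6}$$

For a function $h$ of $s$ and a dataset $D$ of $k\ge n$ records, let $U_h(D)$ be the average of $\mathbb E[h(s)\mid D_r=D']$ over all ordered $n$-tuples $D'$ taken from $D$ without replacement. A U-statistic of order $n$ on $k$ i.i.d. records has variance at most $n/k$ times that of its kernel (Hoeffding, 1948). This extends to Hilbert spaces coordinatewise, and neither symmetrising nor conditioning increases the variance of the kernel. So for $\theta\sim\pi$ and $D\sim P_\theta^k$,
$$\mathbb E[U_h\mid\theta]=A^*h,\qquad \mathbb E\operatorname{Var}[U_h\mid\theta]\le\frac{\|h\|^2-\|A^*h\|^2}{r}.\tag{7}$$

### A.2 Proof of Theorem 2.1

**(a)** For $\lambda\in[0,1]$, put
$$c(\lambda)=\frac{(1-\lambda)(1+r\lambda)}{mr},\qquad\psi(\lambda)=\frac{\lambda}{\lambda^2+c(\lambda)} .$$
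The denominator of $\psi$ is positive on $[0,1]$. Take $g=U_h$ with $h=A\psi(K)f$. Then $u=K\psi(K)f$, and by (7),
$$\mathrm{MV}\le r^{-1}\langle f,\psi(K)^2K(I-K)f\rangle,\qquad \mathrm{SDV}=\langle f,\psi(K)^2K^2(I-K)f\rangle .$$
Let $\nu$ be the spectral measure of $K$ at $f$, so that $R=\int(1-\lambda)\,d\nu$. By (6),
$$\mathrm{Err}(\hat g)-R\le\int\lambda\big[(1-\lambda\psi)^2+c\psi^2\big]d\nu=\int\frac{\lambda c}{\lambda^2+c}\,d\nu=\int(1-\lambda)\gamma(\lambda)\,d\nu ,$$
where $\gamma(0)=0$ and
$$\frac1{\gamma(\lambda)}=\frac1\lambda-1+\frac{mr}{r+1/\lambda}.\tag{8}$$
With $\ell=r+1/\lambda\in[r+1,\infty)$, the right side is $\ell+mr/\ell-r-1$. It is smallest at $\ell=\max(r+1,\sqrt{mr})$, which gives $\max\gamma=\Gamma(m,r)-1$.

**(b)** Fix $\lambda\in(0,1)$. Let $\pi=\mathcal N(0,1)$, $f_\theta=\theta$ and $P_\theta=\mathcal N(\theta,\,n(1-\lambda)/\lambda)$. The posterior is $\mathcal N(\mu,1-\lambda)$ with $\mu\sim\mathcal N(0,\lambda)$. Thus $R=1-\lambda$ and $Kf=\lambda f$.

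Given $\mu$, the synthetic data is independent of $\theta_*$. Its grand mean is sufficient for $\mu$, and equals $\mu$ plus independent Gaussian noise of variance
$$\frac1m\Big(1-\lambda+\frac{1-\lambda}{r\lambda}\Big)=\frac{c(\lambda)}{\lambda}.$$
The smallest possible error is therefore $R+\lambda c/(\lambda^2+c)=(1+\gamma(\lambda))R$. Since $\gamma$ is continuous, its supremum over $(0,1)$ is $\Gamma(m,r)-1$. ∎

### A.3 Proof of Theorem 2.2

Total boundedness implies that $f$ is bounded, so rescale to $\|f_\theta\|\le1$. Projecting $g_0$ onto the unit ball does not increase any of its errors, so assume $\|g_0\|\le1$. Then $\mathrm{Err}_\theta(g_0)\le4$. Note also that $\Gamma\le3$.

**Finite models.** Let $N=|\Theta|$ and $0<\eta<1/N$. Let $\Delta$ be the set of priors that give every point mass at least $\eta$. For $\pi\in\Delta$, let $\hat g_\pi$ be the ensemble built in A.2, and set
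$$z_\theta(\pi)=\mathrm{Err}_\theta(\hat g_\pi)-\Gamma\,\mathrm{Err}_\theta(g_0)\ge-12 .$$
Since $R\le\sum_\theta\pi_\theta\mathrm{Err}_\theta(g_0)$, Theorem 2.1 gives $\pi\cdot z(\pi)\le0$.

The map $z$ is continuous on $\Delta$. To see this, choose densities $p_\theta$ for $s$ with $\sum_\theta p_\theta(s)=1$ everywhere. For each $s$, the posterior is continuous in $\pi$, so the matrix $K$ is continuous by dominated convergence. So is $\psi(K)$, because $\psi$ is rational with no pole in $[0,1]$. The downstream predictor is thus uniformly bounded and pointwise continuous in $\pi$, and dominated convergence applies again.

By Brouwer's theorem, the map that sends $\pi$ to the Euclidean projection of $\pi+z(\pi)$ onto $\Delta$ has a fixed point $\pi$. At this point,
$$\pi'\cdot z(\pi)\le\pi\cdot z(\pi)\le0\qquad\text{for all }\pi'\in\Delta .$$
Choosing $\pi'$ with mass $\eta$ on every point other than $\theta$ gives $z_\theta(\pi)\le12N\eta/(1-N\eta)$. For small $\eta$, this is at most $\varepsilon$ for all $\theta$.

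**Totally bounded models.** Let $0<\beta\le1$. Apply the finite case, with slack $\beta$, to a finite $\beta$-net $\Theta_0\subset\Theta$. To transfer the bound to $\Theta$, we first bound the conditional error independently of the net.

Let $b(s)^2=\mathbb E[\|\hat g\|^2\mid s]$, which does not depend on $\theta_*$. On $\Theta_0$ the error is at most 13, so $\mathbb E_\theta b^2\le(\sqrt{13}+1)^2<25$. Hence some $s_0$ has $b(s_0)\le5$.

Modify the generator to use $s_0$ in place of $s$ whenever $b(s)>7$. For such $s$, the conditional root-mean-square error was above 6 and is now at most 6, so no error increases. After the change, it is at most 8 for all $s$ and $\theta$.

Moving from $\theta$ to its nearest net point changes the law of $s$ by at most $n\beta$ in total variation, and the target by at most $\beta$. This changes $\mathrm{Err}_\theta(\hat g)$ by at most $64n\beta+16\beta$, and $\mathrm{Err}_\theta(g_0)$ by at most $4n\beta+4\beta$. So (4) holds on $\Theta$ with slack $(76n+29)\beta$. Take $\beta$ small. ∎

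### A.4 Proof of Theorem 2.3

We use uniform priors on finite models. Averaging (4) over the prior, with $g_0$ the posterior mean, shows that $\Gamma^*\ge\inf\mathrm{Err}(\hat g)/R$. The infimum is over all generators and predictors.

**Lemma A.1.** *Let $\phi$ be a real target with mean 0 and variance 1. Suppose that $\|A\phi\|^2\le\alpha$ and $\|\mathbb E[\phi(\theta_*)\mid D_s^1]\|\le\sigma$. Then every predictor satisfies*
$$\mathrm{Err}(\hat g)\ge1-G_\alpha(\sigma),\qquad G_\alpha(\sigma)=\frac{m\sigma^2}{1+(m-1)\sigma^2/\alpha}.$$

*Proof.* Let $\bar g=\mathbb E[g(D_s^1)\mid D_r]$ and $a=\mathbb E[\phi(\theta_*)g(D_s^1)]$. Conditioning on $D_s^1$ gives $a^2\le\sigma^2\|g\|^2$, and conditioning on $D_r$ gives $a^2\le\alpha\|\bar g\|^2$. For $\sigma>0$,
$$\mathrm{Err}(\hat g)=1-2a+\Big(1-\frac1m\Big)\|\bar g\|^2+\frac{\|g\|^2}{m}\ge1-2a+\frac{a^2}{G_\alpha(\sigma)}\ge1-G_\alpha(\sigma).$$
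If $\sigma=0$, then $a=0$ and the error is at least 1. ∎

From now on, write $\tau=\theta_1$ and $D_s=D_s^1$.

**The erasure model.** Let $\Theta=\{-1,1\}$. A record is $(x,y)$, where $x=0$ with probability $p$, $x=1$ otherwise, and $y=\theta x$. The target is the regression function at $x=1$, which is $\theta$. The real data reveals $\theta_*$ with probability $\lambda=1-p^n$ and is otherwise uninformative. So $\alpha=\lambda$ and $R=p^n$.

Let $a_\pm$ be the mean of $\tau$ given that $\theta_*=\pm1$ is revealed. Then $w=|\mathbb E\,\theta_*\tau|=\lambda|a_+-a_-|/2\le\lambda$. Since $|a_++a_-|+|a_+-a_-|\le2$,
$$|\mathbb E\tau|\le\lambda|a_++a_-|/2+1-\lambda\le1-w .$$
Thus $\operatorname{Var}\tau\ge w(2-w)$. As $\tau$ is binary, $\mathbb E[\theta_*\mid\tau]$ is affine in $\tau$. Its squared norm is zero if $w=0$, and otherwise equals $w^2/\operatorname{Var}\tau\le\lambda/(2-\lambda)$.

The dataset $D_s$ reveals $\tau$ with probability $1-p^k$, so we may take $\sigma^2=(1-p^k)\lambda/(2-\lambda)$. Lemma A.1 gives
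$$\mathrm{Err}(\hat g)\ge\frac{p^n+\xi}{1+\xi},\qquad \xi=\frac{p^n+p^k}{m(1-p^k)} .$$
Divide by $R=p^n$ and let $p\to0$. The limit is $\infty$ for $k<n$, $1+1/m$ for $k>n$, and $1+2/m$ for $k=n$. This proves (a), (b), and the case of (c) in which $\ell=2$ attains the minimum.

**The list model.** Now let $k=n$, and suppose that the minimum in (5) is attained at $\ell\ge3$. Then $\ell\le\lceil\sqrt m\rceil$, so $L=\ell-1$ satisfies $L\ge2$ and $L^2\le m-1$. We construct a model in which the real data narrows $\theta_*$ down to a list of $L$ candidates, and one parameter value can describe essentially only one of them.

Let $q$ be a prime, $\Theta=\{1,\dots,L\}\times\mathbb F_q^n$ and $N=|\Theta|=Lq^n$. Under $\theta=(j,z)$, a record is uniform among the pairs $(v,c)\in\mathbb F_q^n\times\mathbb F_q^L$ with $c_j=v\cdot z$. The target is the basis vector $e_\theta\in\mathbb R^\Theta$. Up to shifting and scaling, this is a mean label: if $y\in\{0,1\}^\Theta$ marks the parameters consistent with a record, then $\mathbb E_\theta y=(1-1/q)e_\theta+\mathbf 1/q$.

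We let $q\to\infty$ with $m,n,L$ fixed. All $o(1)$ terms are uniform over generators and predictors.

Let $E$ be the event that the $n$ vectors $v$ in $D_r$ are linearly independent. It is independent of $\theta_*$, and fails with probability at most $\epsilon=1/(q-1)$. On $E$, each $j$ has exactly one consistent vector $z_j$. Given $E$, these $L$ vectors are i.i.d. uniform, and the posterior is uniform on the list $\Lambda=\{(j,z_j):j\le L\}$.

It follows that $R\le1-1/L+\epsilon$. For $\phi$ with mean 0 and variance 1, we have $A\phi=L^{-1}\sum_j\phi(j,z_j)$ on $E$, which has conditional mean 0 and variance at most $1/L$. Applying Jensen's inequality off $E$ gives
$$\|A\phi\|^2\le\alpha:=1/L+\epsilon .$$

Let $W\phi=\mathbb E[\phi(\theta_*)\mid D_s]$. The key step is a bound on $W$ that holds for every generator.

**Lemma A.2.** *The singular values of $W$ sum to at most $N(L^{-3/2}+o(1))$.*

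*Proof.* Since $\theta_*\to\tau\to D_s$ is a Markov chain, $W=W_2W_1$, where $W_1$ conditions functions of $\theta_*$ on $\tau$, and $W_2$ conditions functions of $\tau$ on $D_s$. The sum of the singular values is at most the product of the Hilbert–Schmidt norms of $W_1$ and $W_2$.

Under any parameter, the probability of a dataset $D$ is at most $q^n=N/L$ times its probability under the uniform distribution. Hence
$$\|W_2\|_{\mathrm{HS}}^2=\sum_D\sum_t\Pr(\tau=t\mid D_s=D)\,P_t^n(D)\le\sum_D\max_tP_t^n(D)\le N/L .$$

Let $\rho_t(\theta)=\Pr(\theta_*=\theta\mid\tau=t)$. Then $\|W_1\|_{\mathrm{HS}}^2=NX$, where
$$X=\mathbb E\sum_\theta\rho_\tau(\theta)^2=\mathbb E\,\rho_\tau(\theta_*).$$
Put $\eta=N^{-1/3}$ and $H_t=\{\theta:\rho_t(\theta)>\eta\}$, so $|H_t|\le1/\eta$. Given $E$, two fixed distinct parameters both lie in $\Lambda$ with probability at most $(L/N)^2$. There are at most $N$ values of $t$. So, given $E$, the probability that some $H_t$ contains two points of $\Lambda$ is at most $N\eta^{-2}(L/N)^2=o(1)$.

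The variables $\theta_*$ and $\tau$ are independent given $D_r$. On $E$, and outside the event just bounded,
$$\mathbb E[\rho_\tau(\theta_*)\mid D_r,\tau]=\frac1L\sum_{\theta\in\Lambda}\rho_\tau(\theta)\le\frac1L\max_\theta\rho_\tau(\theta)+\eta .$$
Since $\mathbb E\max_\theta\rho_\tau(\theta)\le\sqrt X$, we get $X\le\sqrt X/L+o(1)$. Thus $\sqrt X\le1/L+o(1)$, and the claim follows. ∎

Let $\phi_1,\dots,\phi_{N-1}$ be an $L^2(\pi)$-orthonormal basis of singular vectors of $W$ restricted to mean-zero functions, with singular values $\sigma_i$. Restriction does not increase singular values, so the average of the $\sigma_i$ is at most $\sigma_0+o(1)$, where $\sigma_0=L^{-3/2}$.

The vectors $\phi_i/\sqrt N$ are orthonormal in $\mathbb R^\Theta$. Therefore
$$\mathrm{Err}(\hat g)\ge\frac1N\sum_{i=1}^{N-1}\mathbb E\big(\phi_i(\theta_*)-\phi_i\cdot\hat g\big)^2 .\tag{9}$$
Each $\phi_i\cdot\hat g$ is a scalar generative ensemble. By Lemma A.1, the $i$th term is at least $1-G_\alpha(\sigma_i)\ge1-\alpha L\,G(\sigma_i)$, where $G=G_{1/L}$ and $\alpha L=1+o(1)$.

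The function $G$ is increasing. It is not concave, but it lies below its tangent at $\sigma_0$. To check this, put $x=\sigma\sqrt{(m-1)L}$, so that $G$ is a positive multiple of $1-1/(1+x^2)$. The point $\sigma_0$ corresponds to $x_0=\sqrt{m-1}/L\ge1$, and for $x\ge0$,
$$\frac1{1+x^2}-\frac1{1+x_0^2}+\frac{2x_0(x-x_0)}{(1+x_0^2)^2}=\frac{(x-x_0)^2(x_0^2+2xx_0-1)}{(1+x^2)(1+x_0^2)^2}\ge0 .$$
So the average of $G(\sigma_i)$ is at most $G(\sigma_0)+o(1)$, where $G(\sigma_0)=m/(L(L^2+m-1))$. Letting $q\to\infty$ gives
$$\Gamma^*\ge\frac{1-G(\sigma_0)}{1-1/L}=1+\frac{L+1}{L^2+m-1}=1+\frac1{\ell+m/\ell-2}.\qquad∎$$

### A.5 Proof of Theorem 2.5

Let $m\ge2$, and use the list model with $L=\lceil\sqrt m\rceil$. Set $\tau=\theta_J$ and $D_s=D_s^J$ for an independent uniform index $J$. Then $\theta_*\to D_r\to\tau\to D_s$ is a Markov chain with $D_s\sim P_\tau^n$, so Lemma A.2 still applies.

Take a scalar target $\phi$ with mean 0 and variance 1, and a scalar predictor $g$. Let $\bar u=\mathbb E[\hat g\mid\theta_{1:m}]$ and $a=\mathbb E[\phi(\theta_*)\hat g]=\langle W\phi,g\rangle$. The datasets are independent given $\theta_{1:m}$, so
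$$\mathrm{Err}(\hat g)=1-2a+\|\bar u\|^2+\frac{\mathrm{MV}}m,\qquad \mathrm{MV}=\langle g,(I-W_2W_2^*)g\rangle .$$
Conditioning on $D_r$ gives $a^2\le\alpha\|\bar u\|^2$, so the error is always at least $1-\alpha$.

Put $\kappa=m^{-1/4}$, and let $\Pi$ project onto the eigenvectors of $W_2W_2^*$ with eigenvalue above $\kappa$. Its rank is at most $\|W_2\|^2_{\mathrm{HS}}/\kappa\le N/(L\kappa)$. If $\Pi W\phi=0$ and $\sigma=\|W\phi\|$, then
$$a^2\le\sigma^2\|(I-\Pi)g\|^2\le\sigma^2\,\mathrm{MV}/(1-\kappa).$$
For such $\phi$, minimising over $a$ and applying the AM–GM inequality gives
$$\mathrm{Err}(\hat g)\ge1-\Big(\frac1\alpha+\frac{1-\kappa}{m\sigma^2}\Big)^{-1}\ge1-\frac\sigma2\sqrt{\frac{\alpha m}{1-\kappa}} .$$
The final bound also holds for $\sigma=0$.

The mean-zero functions with $\Pi W\phi=0$ have codimension at most $N/(L\kappa)$ among all mean-zero functions. Take a basis of singular vectors of $W$ restricted to this subspace, and extend it to an orthonormal basis of the mean-zero functions. Then (9) and Lemma A.2 give, for the target $e_\theta$,
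$$\mathrm{Err}(\hat g)\ge1-\frac1{L^2}\Big(\frac12\sqrt{\frac m{1-\kappa}}+\frac1\kappa\Big)-o(1).$$
As $q\to\infty$, the right side exceeds $1-1/L$ by $(1-O(m^{-1/4}))/(2\sqrt m)$. Dividing by $R\le1-1/L+o(1)$ proves the claim. ∎

### A.6 Proof of Theorem 2.6

**(a)** Put $t=1/m$, and let $C=1+c$ with $c>0$. Take the polar decomposition $A=OK^{1/2}$, where $O$ is a partial isometry. Write $g=Ov+g_\perp$, with $\|Ov\|=\|v\|$ and $g_\perp$ orthogonal to the range of $A$. Then $A^*g=K^{1/2}v$.

Each synthetic dataset has the same marginal law as $D_r$, and $\mathbb E[g(D_s^i)\mid D_r]=AA^*g$. Hence
$$\begin{aligned}\mathrm{Err}(g(D_r))&=\|f\|^2-2\langle f,K^{1/2}v\rangle+\|v\|^2+\|g_\perp\|^2,\\ \mathrm{Err}(\hat g)&=\|f\|^2-2\langle f,K^{3/2}v\rangle+(1-t)\|Kv\|^2+t\|v\|^2+t\|g_\perp\|^2 .\end{aligned}$$
Completing the square in $f$ gives
$$C\,\mathrm{Err}(g(D_r))-\mathrm{Err}(\hat g)=c\,\Big\|f-\frac{K^{1/2}(CI-K)v}{c}\Big\|^2+\frac{\langle v,(I-K)Q(K)v\rangle}{c}+(C-t)\|g_\perp\|^2,\tag{10}$$
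where
$$Q(\lambda)=\lambda^2-\big(1+c(1+t)\big)\lambda+c(c+1-t).$$
It suffices to show that $Q\ge0$ on $[0,1]$ when $C=C_m$.

- For $m=1$, $Q=(1-\lambda)(4-\lambda)$.
- For $m=2$, $Q=(1-\lambda)(3/2-\lambda)$.
- For $m\ge3$, the discriminant of $Q$ is $1-(2-6t)c-(3+t)(1-t)c^2$. Its only positive root is $c=\big(1-3t+2\sqrt{1-2t+2t^2}\big)^{-1}=C_m-1$, so at this value $Q$ is a square.

For sharpness, let $0<c<C_m-1$. If $m\le2$, then $Q(1)=c(c-2t)<0$. If $m\ge3$, the discriminant is positive. The vertex $(1+c(1+t))/2$ lies in $(0,1)$, because $1-2t-2t^2>0$ implies $C_m-1<1/(1+t)$. In both cases, $Q(\lambda)<0$ for some $\lambda\in(0,1)$.

Use the Gaussian model of A.2 with this $\lambda$, and take $g=cAf/(\lambda(C-\lambda))$. The first and last terms of (10) vanish, and the middle term is negative.

**(b)** Let $\theta\sim\pi$ and $D\sim P_\theta^k$. Put
$$e=f_\theta-g(D),\qquad b=\mathbb E[e\mid\theta],\qquad B=\|b\|^2,\qquad V=\|e-b\|^2 .$$
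By (6), the limiting error is $R+\|Ab\|^2$. If $B+V=0$, there is nothing to prove.

Since $g$ is the posterior mean, $e$ is orthogonal to every function of $D$, and in particular to every $U_h$. Thus
$$\langle Ab,h\rangle=\langle b,A^*h\rangle=-\langle e-b,\,U_h-A^*h\rangle .$$
By the Cauchy–Schwarz inequality and (7),
$$\langle Ab,h\rangle^2\le B\|A^*h\|^2,\qquad r\langle Ab,h\rangle^2\le V\big(\|h\|^2-\|A^*h\|^2\big).$$
Multiply these by $V$ and $B$ respectively, add them, and take $h=Ab$. This gives
$$(V+rB)\,\|Ab\|^2\le BV .\tag{11}$$

Next take $h=Af$, for which $R=\|f-A^*h\|^2+(\|h\|^2-\|A^*h\|^2)$. Orthogonality, Cauchy–Schwarz and (7) give
$$B+V=\langle e,f-U_h\rangle=\langle b,f-A^*h\rangle-\langle e-b,U_h-A^*h\rangle\le\sqrt{(B+V/r)R}.$$
Hence $4BV\le(B+V)^2\le(V+rB)R/r$. With (11), this yields $\|Ab\|^2\le R/(4r)$.

In the Gaussian model of A.2, $b=(1-\lambda)f/(1+(r-1)\lambda)$, so
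$$\frac{\|Ab\|^2}{R}=\frac{\lambda(1-\lambda)}{(1+(r-1)\lambda)^2}.$$
This equals $1/(4r)$ at $\lambda=1/(r+1)$. ∎
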